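# The Number of Sources Detected by a Linear Array in Diffuse Multipath

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sources the Bayesian predictive density (BPD) criterion detects when each of $r$ emitters reaches a uniform linear array through a continuum of coherent paths. The channels are Rayleigh, with angular spectra bounded away from zero, and $r$ and the signal-to-noise ratio (SNR) are fixed. With $N\to\infty$ sensors and $M$ snapshots, $M/N\to\infty$, the detected number divided by $N$ converges in probability to a constant that depends only on $r$. This constant lies strictly between the identifiability bound $2r/(2r+1)$ and one. It is also the limiting number of plane waves per sensor needed to reproduce the channels exactly. If in addition $M=o(N\log N)$, the MDL criterion detects only $o(N)$ sources. As a by-product, the lower bound $1/2$ of Belov, Borichev and Kuznetsov on the density of exponentials approximating a Gaussian random function is raised above $2/3$. The numerical values of the constants are not determined.

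## I. Introduction

Coherent sources cannot be counted from the eigenvalues of the covariance matrix. Wax [2] therefore compared the subspaces spanned by $k$ steering vectors, using the minimum description length (MDL) principle. Cho and Djurić [1] derived the BPD criterion from the same decomposition, and obtained a penalty that depends on the number of sensors. Both works assume fewer paths than sensors. When the signal covariance has rank $r$, Wax and Ziskind [3] showed that fewer than $2rN/(2r+1)$ paths are almost surely identifiable. This bound is the point where the $(2r+1)k$ real parameters of $k$ paths match the $2rN$ real channel coefficients.

In diffuse multipath there are infinitely many paths, and yet the criterion returns a number. What is it? Counting parameters suggests $2rN/(2r+1)$, while the $N$ orthogonal beams of the array suggest about $N$. We show that the answer lies strictly between the two. The parameter count fails because a plane wave is an *undamped* exponential.

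Two lines of earlier work are related. The least number of plane waves is a simultaneous real Waring rank of binary forms. For one form, Blekherman [4] proved the conjecture of Comon and Ottaviani that every rank from the generic complex rank up to the degree occurs on an open set. This does not say which rank is likely. Rank probabilities have been studied for order-three tensors [5], [6].

The closest work is by Belov, Borichev and Kuznetsov [7]. They interpolated a scalar Gaussian sequence by a meromorphic function with real poles of density less than one. They deduced that a Gaussian random function on $[-\pi,\pi]$ can be approximated by exponentials of density less than one. They also showed that the density is at least $1/2$, and asked for nontrivial estimates.

We prove that the finite problem has a limiting optimal density, and that this density exceeds the parameter count. We know of no earlier result of either kind. The lower bound carries over to the model of [7]. Our upper bound refines their construction and gives the correct order, $1/r$, of the distance from one.

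Section II gives the model. Section III reduces the question to rational interpolation and states the main results. Section IV treats the BPD and MDL criteria, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

The steering vectors are $d(\theta)=[1,e^{i\theta},\dots,e^{i(N-1)\theta}]^T$, $\theta\in[0,2\pi)$. For $k$ distinct directions $\boldsymbol\theta$, let $D(\boldsymbol\theta)$ be the $N\times k$ steering matrix. Let $P$ be the projection onto its range, and $P^\perp=I-P$.

The channel matrix $G$ is $N\times r$. Its columns are independent, zero-mean, circular, stationary Gaussian sequences. Their spectral densities are fixed, integrable and bounded away from zero. This includes independent Rayleigh fading, and isotropic planar scattering at half-wavelength spacing. Given $G$, the $M$ snapshots are independent circular Gaussian vectors with covariance
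$$\Sigma=GG^H+I. \tag{1}$$
The SNR is absorbed in the spectral densities.

With $\hat\Sigma$ the sample covariance, the data term of [1], [2] is
$$C(\boldsymbol\theta)=\det\Big(P\hat\Sigma P+\frac{\operatorname{tr}(P^\perp\hat\Sigma)}{N-k}P^\perp\Big). \tag{2}$$
The estimates $\hat q_{\rm BPD}$ and $\hat q_{\rm MDL}$ minimize, over $0\le k\le N-1$,
$$\mathrm{BPD}(k)=(M-N+1)\inf_{\boldsymbol\theta}\log C(\boldsymbol\theta)+T(k),\tag{3}$$
$$\mathrm{MDL}(k)=M\inf_{\boldsymbol\theta}\log C(\boldsymbol\theta)+\tfrac12k(k+1)\log M,\tag{4}$$
where
$$\begin{aligned}T(k)={}&(M-N+1)(N-k)\log(N-k)+\log\frac{\Gamma[(N-1)(N-k)]}{\Gamma[M(N-k)]}\\&+\sum_{l=0}^{k-1}\log\frac{\Gamma[N-l-1]}{\Gamma[M-l]}+\log\binom Nk .\end{aligned}\tag{5}$$

Let $\kappa(G)$ be the least $k$ for which $G=D(\boldsymbol\theta)Z$ for some $\boldsymbol\theta$ and some $k\times r$ matrix $Z$. Let $\kappa_\eta(G)$ be the least $k$ for which the Frobenius norm of $G-D(\boldsymbol\theta)Z$ can be made smaller than $\eta\sqrt N$. Clearly $\kappa_\eta\le\kappa\le N$. The problem is to find the behavior of these numbers, and of the two estimates, for large $N$.

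## III. Rational Interpolation Approach

We first treat white channels, in real form. Fix integers $s\ge1$ and $n\ge N$. Let $\mathcal T_k$ be the space of real forms of degree $k$ in $\cos(\pi t/n)$ and $\sin(\pi t/n)$, with the norm of $L^2[0,n]$. It has dimension $k+1$, and a nonzero element has at most $k$ zeros modulo $n$. The integers modulo $n$ are called *nodes*. For $a_1,\dots,a_n\in\mathbb R^s$ put
$$X_a(F)=\sum_{j=1}^n(-1)^ja_jF(j),\qquad F\in\mathcal T_{N-1}.\tag{6}$$
The functions
$$n^{-1/2}e^{i\omega t},\qquad \omega=\pi(2u-N+1)/n,\quad 0\le u<N,\tag{7}$$
are an orthonormal basis of the complexification of $\mathcal T_{N-1}$, and sampling at the nodes is an isometry on this space. Thus, when the $a_j$ are independent standard Gaussian vectors, $X=X_a$ has independent standard Gaussian coordinates. We call it *white noise*.

Let $\kappa(X)$ be the least $k$ for which $X(F)=\sum_{l=1}^kc_lF(t_l)$ with real $t_l$ and $c_l\in\mathbb R^s$. Define $\kappa_\eta(X)$ by allowing a Hilbert–Schmidt error smaller than $\eta\sqrt N$. By rescaling $t$, their laws do not depend on $n$. For $s=2r$, identify $\mathbb R^s$ with $\mathbb C^r$ and evaluate $X$ on the basis (7). This gives a white channel matrix, and point evaluations become steering vectors. Hence these definitions agree with those of Section II.

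Changing one $a_j$ changes $\kappa$ by at most one. McDiarmid's inequality, with $n=N$, gives
$$\Pr(|\kappa-E\kappa|\ge\epsilon N)\le2e^{-2\epsilon^2N}.\tag{8}$$

Now take $n=N+1$, and let $b\in\mathcal T_k$, $k\le N$, have $k$ distinct real zeros modulo $n$. Then $X_a$ is a combination of evaluations at these zeros if and only if
$$p(j)=a_jb(j)\ \text{ at all nodes, for some }p\in\mathcal T_k^s.\tag{9}$$
Indeed, the first condition says that $X_a$ vanishes on $b\mathcal T_{N-1-k}$. Under the pairing $\sum_j(-1)^jF_1(j)F_2(j)$, the samples of $\mathcal T_k$ and $\mathcal T_{N-1-k}$ are orthogonal by (7). Their dimensions add up to $n$, which proves (9).

Let $\mathcal R_k$ be the set of such quotients $R=p/b$, with $b$ nonzero at the nodes. Two consequences of (9) will be used.

* If $R\in\mathcal R_k$ and $R(j)=a_j$ at all but $m$ nodes, then $\kappa(X_a)\le k+m$.
* If $X_a$ is at distance less than $\rho$ from a $k$-point functional, then $\sum_j|a_j-R(j)|^2<\rho^2$ for some $R\in\mathcal R_k$. To see this, move the points slightly off the nodes and lift the error isometrically to $\mathbb R^{sn}$.

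**Theorem 1.** *For white noise and every $s\ge1$, the limit $\gamma_s=\lim_{N\to\infty}E\kappa(X)/N$ exists. With an absolute constant $c>0$,*
$$\frac{s}{s+1}<\gamma_s\le1-\frac cs.\tag{10}$$

Appendix A shows that a fit with small mean square error can be made exact with few additional points. Appendix B proves the upper bound. Appendix C proves that the limit exists, by extracting a well-behaved window from an optimal fit and tiling a larger problem with such windows. Appendix D proves the strict lower bound. It shows that a positive fraction of short windows force nonreal poles, and that each additional degree can repair only a bounded number of them.

**Theorem 2.** *Under the assumptions of Section II, $\kappa(G)/N\to\gamma_{2r}$ in probability. Moreover, for each $\epsilon>0$ there is $\eta>0$ such that $\Pr(\kappa_\eta(G)\ge(\gamma_{2r}-\epsilon)N)\to1$.*

*Proof:* Write each column of $G$ as a filtered white sequence, and collect the white sequences in $W$. Trigonometric polynomials are dense in $L^2(d\theta)$ and in $L^2(\phi\,d\theta)$ for each spectral density $\phi$. Hence each of $G$ and $W$ is approximated arbitrarily well in mean square by applying finite filters to the columns of the other. By ergodicity, the same holds for the empirical mean square errors.

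A finite filter is bounded and maps a sum of exponentials to a sum with the same frequencies. Thus, given $\eta$, there are $m$ and $\eta'>0$ such that, with probability tending to one,
$$\kappa_\eta(G)\le\kappa(W_{N+m}),\qquad \kappa_\eta(W_{N-m})\le\kappa_{\eta'}(G).$$
The subscript on $W$ is its number of rows. Apply Theorem 1 and (8) to $W$, and Lemma A.1 to both $W$ and $G$. Q.E.D.

The count is therefore stable although the directions are not identifiable. By Sard's theorem, the exact $\kappa$-term fits almost surely form a manifold of dimension $(2r+1)\kappa-2rN$, and by (10) this dimension is of order $N$.

The next statement, proved in Appendix E, concerns the model of [7]. The Beurling–Malliavin density of $\Lambda\subset\mathbb R$ is the infimum of those $d$ for which the Fourier transform of some nonzero function in $L^2[-\pi d,\pi d]$ vanishes on $\Lambda$.

**Corollary.** *Let $w$ be positive, decreasing and square integrable on $[0,\infty)$, with $\inf_{x\ge1}w(2x)/w(x)>0$. Let $f(t)=\sum_{j\in\mathbb Z}\zeta_jw(|j|)e^{ijt}$, with independent standard complex Gaussian $\zeta_j$. Almost surely, every real set $\Lambda$ such that $f$ lies in the closed span of $\{e^{i\lambda t}\}_{\lambda\in\Lambda}$ in $L^2[-\pi,\pi]$ has Beurling–Malliavin density at least $\gamma_2>2/3$.*

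## IV. Detection Results

**Theorem 3.** *Under the assumptions of Section II, let $N\to\infty$ and $M/N\to\infty$. Then $\hat q_{\rm BPD}/N\to\gamma_{2r}$ in probability. The ratio $\hat q_{\rm MDL}/N$ tends in probability to $\gamma_{2r}$ if $M/(N\log N)\to\infty$, and to zero if $M/(N\log N)\to0$.*

*Proof:* For $x\in\{N-1,M\}$ and $0\le l\le N-2$, we have $\log\Gamma(x-l)=\log\Gamma(x)-l\log x+O(N)$. With $m=N-k$, Stirling's formula gives
$$\log\Gamma(xm)+\sum_{l<k}\log\Gamma(x-l)=xm\log m+xN(\log x-1)-\tfrac12(k^2+1)\log x+O(N^2).$$
Substituting in (5), uniformly in $k$,
$$T(k)-T(0)=\tfrac12k^2\log(M/N)+O(N^2).\tag{11}$$

Put $\Delta(\boldsymbol\theta)=\log C(\boldsymbol\theta)-\log\det\hat\Sigma$. It is nonnegative by Fischer's inequality and the arithmetic–geometric mean inequality. Let $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. The standard bound for Gaussian sample covariances gives $\|S-I\|=O_P(\sqrt{N/M})$.

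With probability tending to one, $\kappa=\kappa(G)<N$. Let $\boldsymbol\theta^*$ be an exact $\kappa$-term fit, and $\hat\Sigma^*$ the corresponding matrix inside the determinant (2). Since $\Sigma=P\Sigma P+P^\perp$, we have $\operatorname{tr}(\Sigma^{-1}\hat\Sigma^*)=\operatorname{tr}S$. Therefore
$$\Delta(\boldsymbol\theta^*)\le\operatorname{tr}S-N-\log\det S=O_P(N^2/M).$$
Write $\hat q=\hat q_{\rm BPD}$, and let $\hat{\boldsymbol\theta}$ attain $\mathrm{BPD}(\hat q)$ to within one. Comparison with $\boldsymbol\theta^*$ yields
$$(M-N+1)\Delta(\hat{\boldsymbol\theta})+\tfrac12\hat q^2\log\frac MN\le\tfrac12\kappa^2\log\frac MN+O_P(N^2).\tag{12}$$
Hence $\hat q\le\kappa+o_P(N)$ and $\Delta(\hat{\boldsymbol\theta})=o_P(N)$.

Both $C$ and the determinant are monotone and homogeneous of degree $N$ in $\hat\Sigma$. Replacing $\hat\Sigma$ by $\Sigma$ thus changes $\Delta$ by $o_P(N)$, uniformly in the directions. Also $\log\det\Sigma=O_P(\log N)$. It follows that
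$$\Delta(\hat{\boldsymbol\theta})\ge(N-\hat q)\log\Big(1+\frac{\|P^\perp G\|_F^2}{N-\hat q}\Big)-o_P(N).$$
Since $\gamma_{2r}<1$, the number $N-\hat q$ is of order $N$, and so $\|P^\perp G\|_F^2=o_P(N)$. Thus, for every $\eta>0$, we have $\hat q\ge\kappa_\eta(G)$ with probability tending to one. Theorem 2 gives the BPD limit.

For MDL the same proof applies, with $\log M$ in place of $\log(M/N)$, when $N\log M/M\to0$. On the other hand, $\Delta=O_P(N)$ at $k=0$, so that $\hat q_{\rm MDL}^2\log M=O_P(MN)$. This proves the last assertion. Q.E.D.

## V. Conclusions

In the Rayleigh model considered here, the BPD criterion measures, to first order, the least number of plane waves that reproduce the channels. This number is a fraction $\gamma_{2r}$ of the number of sensors, independent of the fixed SNR and of the angular spectra. For one emitter the fraction is strictly between $2/3$ and $1$.

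The dependence of the BPD penalty on $N$ matters. When $N\ll M\ll N\log N$, BPD already reports this fraction, while MDL reports a vanishing one.

Our lower bound uses compactness, and gives no numerical value for $\gamma_s-s/(s+1)$. Finding $\gamma_2$ remains open. The results concern the global minimum in (3), which a local search need not attain.

## Appendix A: Approximate and Exact Fits

In the appendices, $C$ denotes constants independent of $n$ and $N$.

**Lemma A.1.** *Let $X$ be Gaussian, with coordinate covariance at least $c_0I$, $c_0>0$. For every $\epsilon>0$ there is $\eta=\eta(\epsilon,s,c_0)>0$ such that $\Pr(\kappa>\kappa_\eta+\epsilon N)\le e^{-N}$.*

The proof bounds a neighborhood of an algebraic set by counting critical points, in the spirit of [8].

*Proof:* Take $n=N+1$. Adding an independent Gaussian component in the kernel of $a\mapsto X_a$, write $X=X_a$ with the covariance of $a$ bounded below. Choose a coordinate $x=\tan(\pi(t-t_0)/n)$ in which all nodes $x_j$ are finite. For $w=(\xi_1,\dots,\xi_k,z_0,\dots,z_k)$, with distinct real $\xi_l$ off the nodes and $z_l\in\mathbb R^s$, put
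$$\Phi(w)=\Big(z_0+\sum_l\frac{z_l}{x_j-\xi_l}\Big)_{j\le n},$$
$$\Psi(w)=|w|^2+g\cdot w-\sum_{l<l'}\log|\xi_l-\xi_{l'}|-\sum_{l,j}\log|\xi_l-x_j|.$$
Here $g$ is an independent standard Gaussian vector.

Suppose that $\kappa_\eta=k$ and $\kappa>k+\epsilon N$. By Section III, some $w$ has $\|a-\Phi(w)\|_1<\rho:=\eta n\sqrt s$. Minimize $\|a-\Phi(w)\|_1+\mu\Psi(w)$ subject to $\xi_1<\dots<\xi_k$. Since $\Psi$ is proper and bounded below, a minimizer exists. For all small $\mu>0$, its residual still has $\ell_1$ norm less than $\rho$.

Let $S$ be the set of nonzero scalar coordinates of the residual. Then $|S|>\epsilon N$. The optimality conditions are
$$\Phi_{S^c}(w)=a_{S^c},\qquad \Phi'(w)^T\lambda=\mu\nabla\Psi(w),\tag{A.1}$$
where $\lambda_S$ is the sign vector of the residual.

Fix $k,S,\lambda_S$ and $\mu$. Then (A.1) is a square system in $(w,\lambda_{S^c})$ that does not involve $a_S$. It expresses $(a_{S^c},g)$ as a smooth function of the unknowns. By Sard's theorem, almost surely all its solutions are nondegenerate.

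After clearing denominators, each equation has degree at most $3n$ in $\xi$, and at most $2$ in the other $m\le2sn$ unknowns. The bihomogeneous Bézout theorem [9] bounds the number of isolated solutions by $\binom{k+m}{k}(3n)^k2^m$. The law of $g$ is invariant under permutations of the pairs $(\xi_l,z_l)$. So the expected number of solutions with increasing $\xi$ is at most
$$\binom{k+m}{k}\frac{(3n)^k}{k!}2^m\le C^N.$$

Given $(a_{S^c},g)$, the vector $a_S$ has density at most $C^{|S|}$. It must lie in an $\ell_1$ ball of radius $\rho$ about $\Phi_S(w)$ for one of these solutions. For small $\eta$, each ball has probability at most
$$(C\rho)^{|S|}/|S|!\le(C\eta/\epsilon)^{\epsilon N}.$$
Sum over the at most $n3^{sn}$ choices of $(k,S,\lambda_S)$, and let $\mu\to0$ using Fatou's lemma. The probability in question is at most $C^N(C\eta/\epsilon)^{\epsilon N}$, which suffices. Q.E.D.

## Appendix B: The Upper Bound

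As in [7], we save one pole in each of many separated blocks and remove their interactions by a fixed point. We use barycentric interpolants, so that a block of length $O(s)$ succeeds with constant probability.

**Lemma B.1.** *For white noise, $\limsup E\kappa/N\le1-c/s$, with $c>0$ absolute.*

*Proof:* Take $n=N+1$ and $\lfloor n/(Lh)\rfloor$ blocks of $h\ge2$ consecutive nodes, with centers spaced by $Lh$, $L\ge4$. For a block with center $t_0$, use the coordinate $x=\frac n{\pi h}\tan\frac{\pi(t-t_0)}n$. Its nodes satisfy $|x_j|\le1$, $\sum x_j=0$ and $\sum x_j^2\ge h/16$.

Put $Z_j=(a_j,x_ja_j)$. These relations give $\sum_jE|u\cdot Z_j|\ge h/30$ for unit $u\in\mathbb R^{2s}$. Call the block *good* if, for all unit $u\in\mathbb R^{2s}$ and $u'\in\mathbb R^s$,
$$\sum_j(|u\cdot Z_j|+2u\cdot Z_j)\ge h/40,\qquad\sum_j|u'\cdot a_j|\le2h.\tag{B.1}$$
By symmetrization and contraction, the expected maximal deviation of either sum from its mean is at most $12\sqrt{2sh}$. Taking $h$ to be a large absolute multiple of $s$, a block is good with probability at least $1/2$.

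In a good block let $a_j'=a_j+e_j$, where $|e_j|\le1/200$. The first sum in (B.1) is the support function of $\{\sum\beta_jZ_j:1\le\beta_j\le3\}$, and it remains positive after this perturbation. Hence there are $\beta_j\in[1,3]$ with
$$\sum_j\beta_ja_j'=\sum_j\beta_jx_ja_j'=0.\tag{B.2}$$
The function
$$R_I(x)=\frac{\sum_j\beta_ja_j'/(x-x_j)}{\sum_j\beta_j/(x-x_j)}=\frac{\sum_j\beta_ja_j'x_j^2/(x-x_j)}{x^2\sum_j\beta_j/(x-x_j)}\tag{B.3}$$
interpolates $a'$ on the block $I$. It lies in $\mathcal R_{h-1}$, since the zeros of the first denominator interlace the nodes. By (B.1), the last expression is at most $27/x^2$ in norm for $|x|\ge2$, whether or not (B.2) holds.

Given $(\beta,e)$ on all good blocks, put $e_j'=-\sum_{I\not\ni j}R_I(j)$, summing the last expression in (B.3) over good blocks. Then
$$|e_j'|\le54\sum_{l\ge1}(lL-\tfrac12)^{-2}\le1/200$$
for a large absolute $L$. Map $(\beta,e)$ to the set of $(\beta',e')$ for which $\beta'$ satisfies (B.2) with the given $e$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

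At the fixed point, $\sum_IR_I$ interpolates $a$ on all good blocks. If there are $m$ of them, then $\kappa\le m(h-1)+(n-mh)=n-m$. Taking expectations finishes the proof. Q.E.D.

## Appendix C: Existence of the Limit

Call a block $a_1,\dots,a_\ell$ *$(\tau,k)$-compressible* if there are at most $k$ real points $t_l$, and $c_l\in\mathbb R^s$, such that
$$\Big|\sum_{j=1}^\ell(-1)^ja_je^{i\omega j}-\sum_lc_le^{i\omega t_l}\Big|<1\qquad(|\omega|\le\pi\tau).\tag{C.1}$$

**Lemma C.1.** *Fix $0<\epsilon<1/10$ and $K\ge1$, and put $\delta=\epsilon^2/(8K)$. Let $\ell$ be large, $0<\tau\le1$, and $|a_j|\le\ell^2$. Let $R$ be meromorphic and $\mathbb R^s$-valued on $\mathbb R$, with only simple, real, noninteger poles. Consider a rectangle $[x_-,x_+]\times[-y,y]$, where*
$$x_-\in[0,\epsilon\ell],\quad x_+\in[\ell-\epsilon\ell,\ell],\quad\operatorname{dist}(x_\pm,\mathbb Z)\ge\tfrac14,\quad\delta\ell\le y\le2\delta\ell.$$
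*Suppose that $|R|\le e^{2Ky}$ on its vertical sides and $|R|\le e^{\pi(1-\tau-\epsilon)y}$ on its horizontal sides. Let $k$ count the points inside it that are poles of $R$, or integers with $R(j)\ne a_j$. Then (C.1) holds with at most $k+7\epsilon\ell$ points and error less than $1/2$.*

*Proof:* Let
$$\chi(t)=(\pi\ell)^{-1/2}\int_{2\epsilon\ell}^{\ell-2\epsilon\ell}e^{-(t-u)^2/\ell}\,du.$$
Then $|\chi(x+iv)|\le e^{v^2/\ell}\chi(x)$. On the real line, $\chi\le e^{-\epsilon^2\ell}$ outside $(\epsilon\ell,\ell-\epsilon\ell)$, and $1-\chi\le e^{-\epsilon^2\ell}$ on $[3\epsilon\ell,\ell-3\epsilon\ell]$.

Integrate $R(t)\chi(t)e^{i\omega t}\pi/\sin\pi t$ around the rectangle. The integrand is at most $Ce^{(4K\delta+4\delta^2-\epsilon^2)\ell}$ on the vertical sides, and $Ce^{-(\pi\epsilon-2\delta)y}$ on the horizontal sides. Both bounds are exponentially small.

By the residue theorem, $\sum_j(-1)^ja_j\chi(j)e^{i\omega j}$ is therefore exponentially close to a $k$-point sum, with real coefficients independent of $\omega$. For the part with weights $1-\chi(j)$, keep the integers within $3\epsilon\ell$ of the ends and discard the exponentially small rest. Q.E.D.

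An optimal interpolant need not be bounded on any prescribed contour. The next lemma finds a usable one.

**Lemma C.2.** *Let $0<\alpha<\alpha'<1$, and let $n=N+1$ be large. Suppose that $\sum|a_j|^2\le2sn$ and $\kappa(X_a)\le\alpha n$. Then some cyclic block of length $\ell\in[\sqrt n,n]$ is $(\tau,\alpha'\tau\ell)$-compressible, for some $\tau\in[1-\alpha',1]$ with $\tau\ell\in\mathbb Z$.*

*Proof:* Suppose that there is a sequence of counterexamples with $n\to\infty$. Put $\epsilon=(\alpha'-\alpha)(1-\alpha')/12$. Choose $R=p/b\in\mathcal R_k$, $k\le\alpha n$, with $\sum_j|R(j)-a_j|<1/2$. It suffices to apply Lemma C.1 to the data $R(j)$.

After a small perturbation of $p$, the form $b^2+p\cdot p$ has $2k$ zeros modulo $n$, none of them real. On $\mathbb R$ it equals $|g|^2$, where
$$g(t)=\mathrm{const}\cdot\prod_\zeta\sin\frac{\pi(t-\zeta)}n$$
and $\zeta$ runs over the $k$ zeros in the lower half-plane. By the maximum principle for $(b,p)/g$, the harmonic function $H=\log|g/b|$ satisfies $H\ge0$ and $|R|\le e^H$ in the upper half-plane.

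Call a node $j$ *free* if the disc $|t-j|<1/2$ contains no zero of $g$. The function
$$L_\zeta(t)=\log\Big|\frac{\sin(\pi(t+i-\zeta)/n)}{\sin(\pi(t-\zeta)/n)}\Big|$$
is positive for $\operatorname{Im}t>-1/2$ and harmonic on the disc of each free node. Its integral over $[0,n]$ is $\pi$. Harnack's inequality gives $\sum_{j\ \rm free}L_\zeta(j)\le C$. Since $b$ has real zeros, $|b(j)|\le|b(j+i)|$, and so
$$H(j+i)\le\sum_\zeta L_\zeta(j)+|R(j)|.$$
Consequently $\sum_{j\ \rm free}H(j+i)\le Cn$.

Put $Q(x)=H(x+i)+\log|b(x+i)/b(x)|$. The last term is nonnegative and has integral $\pi k$. Using Harnack's inequality again,
$$\sum_{j\ \rm free}\int_{j+1/4}^{j+1/2}Q\le Cn.$$
Hence there is a constant $K\ge1$ such that, apart from at most $\epsilon n$ *exceptional* nodes, each free node has a point $x\in[j+1/4,j+1/2]$ with $Q(x)\le K$. Call these points *clear*. At a clear point,
$$H(x+iy)\le K\max(1,y).\tag{C.2}$$
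For $y\le1$ this holds because $|g|$ and $|b|$ increase with $y$. For $y\ge1$ it is Harnack's inequality.

Rescale lengths and masses by $1/n$, and pass to a subsequence along which the following limits exist.

* The sets of clear points converge in the Hausdorff metric to a closed set $E\subset\mathbb R/\mathbb Z$.
* $H(nz)/n$ converges locally uniformly to a nonnegative harmonic function $h$.
* The counting measures of the zeros of $b$ and of the exceptional nodes converge to $\mu$ and $e$.
* The sum of the Poisson kernels of the zeros of $g$ converges to a measure $\nu$.

Then $\partial_yh$ is $\pi$ times the Poisson integral of $\nu-\mu$, and $h(x+iy)\le Ky$ for $x\in E$. The mass of $\nu+e$ is at most $\alpha+\epsilon<1$. Each node that is not free has its own zero of $g$ within distance $1/2$. Therefore $\nu+e$ dominates Lebesgue measure outside $E$.

On a set of positive measure, the three measures have finite derivatives and $\nu'+e'\le\alpha+\epsilon$. This set lies in $E$. Choose $x$ in it to be a density point of $E$, and put $\sigma=\nu'(x)-\mu'(x)$. By Fatou's theorem, $h(x+iy)/y\to\pi\sigma$ as $y\downarrow0$, so $\sigma\ge0$. The Herglotz representation has the form
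$$h(z)/\operatorname{Im}z=\mathrm{const}+\int|u-z|^{-2}\,dm(u).$$
By monotone and then dominated convergence, the same limit $\pi\sigma$ holds nontangentially.

Take $\delta$ as in Lemma C.1. For a sufficiently small fixed $\lambda>0$:

* $\mu([x,x+\lambda])<(\mu'(x)+\epsilon)\lambda$;
* $E$ meets both $(x,x+\epsilon\lambda)$ and $(x+\lambda-\epsilon\lambda,x+\lambda)$;
* $h<\pi(\sigma+\epsilon)\delta\lambda$ on $[x,x+\lambda]+i\delta\lambda$.

Use the $\ell=\lfloor\lambda n\rfloor$ nodes following $\lfloor nx\rfloor$, and the rectangle of half-height $\delta\ell$ with vertical sides through clear points. Put $\tau=\lfloor(1-\sigma-2\epsilon)\ell\rfloor/\ell$. For large $n$, Lemma C.1 applies, by (C.2) and the symmetry $|R(\bar t)|=|R(t)|$.

Finally, $\tau\ge1-\alpha-4\epsilon\ge1-\alpha'$, and $\mu'(x)\le\alpha+\epsilon-\sigma\le\alpha\tau+4\epsilon$. The number of points is therefore at most $(\alpha\tau+12\epsilon)\ell\le\alpha'\tau\ell$, a contradiction. Q.E.D.

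*Proof that the limit in Theorem 1 exists:* By Lemma B.1 we may choose $\liminf E\kappa/N<\alpha<\alpha'<1$. By (8), the hypotheses of Lemma C.2 hold with probability at least $1/2$ for infinitely many $n$. There are at most $n^3$ choices of the block and of $\tau$. Hence there are arbitrarily large $\ell$, each with some $\tau\in[1-\alpha',1]$, such that a Gaussian block is $(\tau,\alpha'\tau\ell)$-compressible with probability at least $\ell^{-7}$.

Fix such a pair $(\ell,\tau)$. For any large $N$, put $L=\lceil N/(\tau\ell)\rceil$, and realize white noise by (6) with $n=L\ell$. The frequencies (7) satisfy $|\omega|\le\pi\tau$. With probability at least $\ell^{-7L}$, all $L$ blocks are compressible. Each block then leaves an error functional of norm at most one.

The mean square norm of a randomly signed sum of these errors is at most $L$. So at least half of the sign changes of the blocks give a total squared error at most $2L$. These sign changes preserve the Gaussian law. Thus, provided $2L<\eta^2N$,
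$$\Pr(\kappa_\eta\le\alpha'N+\ell)\ge\tfrac12\ell^{-7L}.\tag{C.3}$$

Given $0<\epsilon<1$, take $\eta$ from Lemma A.1. Choose $\ell$ so large that, for all large $N$, the proviso holds and the right side of (C.3) exceeds $e^{-\epsilon^2N}$. Then
$$\Pr(\kappa\le(\alpha'+\epsilon)N+\ell)\ge e^{-\epsilon^2N}-e^{-N}>2e^{-2\epsilon^2N}.$$
By (8), $E\kappa\le(\alpha'+2\epsilon)N+\ell$. Hence the upper and lower limits of $E\kappa/N$ coincide. Q.E.D.

## Appendix D: The Strict Lower Bound

Since the limit exists, we may take $n=N+1$ divisible by $s+1$. Put $v_j=(1,a_j)$. For a set $J$ of $(s+1)m$ nodes, let
$$\mathcal M_k(J)=\{f\in\mathcal T_k^{s+1}:f(j)\in\mathbb Rv_j\text{ for }j\in J\}.$$
We first derive the classical description of these spaces by a basis matrix (see [10]).

For $k=sm-1$ the defining linear system is square. It is nonsingular when the $v_j$ run through a basis of $\mathbb R^{s+1}$, each vector being used $m$ times, since each coordinate of $f$ then has $sm$ zeros. Hence it is almost surely nonsingular. Multiplying by forms that vanish at no node shows that $\mathcal M_k=0$ for $k<sm$, and that $\dim\mathcal M_k=(s+1)(k-sm+1)$ for $k\ge sm$.

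Let the columns of $B_J$ be a basis of $\mathcal M_{sm}$. No nonzero element of this space vanishes at a real noninteger point, since that zero could be divided out. Thus $\det B_J\not\equiv0$. It has degree $s|J|$ and vanishes to order at least $s$ on $J$. Therefore
$$\det B_J=\mathrm{const}\cdot\prod_{j\in J}\sin^s\frac{\pi(t-j)}n,\qquad\mathcal M_k(J)=B_J\,\mathcal T_{k-sm}^{s+1},\tag{D.1}$$
the second identity following by dimension. The same statements hold for ordinary polynomials.

Fix $h=(s+1)(s+3)$, $I=\{1,\dots,h\}$, $t_0=(h+1)/2$, and the disc $\Omega=\{|t-t_0|<h/2\}$. Let $B_{\rm out}$ be the basis matrix of the nodes outside $I$, normalized to be the identity at $t_0$.

**Lemma D.1.** *There is $K$ such that, for all large $n$, with probability at least $1/2$, both $B_{\rm out}$ and its inverse have norm at most $K$ on $\Omega$.*

*Proof:* Let $J=I^c$ and $A=B_{\rm out}'B_{\rm out}^{-1}$. By (D.1), $B_{\rm out}(j)$ has rank one for $j\in J$. After a constant change of basis, $B_{\rm out}=U(t)\operatorname{diag}(1,t-j,\dots,t-j)$ with $U(j)$ invertible. So $A$ has a simple pole at $j$, whose residue $\Pi_j$ is a projection with kernel $\mathbb Rv_j$.

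The range of $\Pi_j$ consists of the values at $j$ of $\mathcal M_{sm-1}(J\setminus\{j\})$. This hyperplane is independent of $a_j$. If $\xi$ is its unit normal, then $\|\Pi_j\|\le1+|v_j|/|\xi\cdot v_j|$ and $\Pr(|\xi\cdot v_j|<u)\le Cu$. Hölder's inequality gives $E\|\Pi_j\|^{2/3}\le C$. Consequently, with cyclic distances,
$$V=\sum_{j\in J}\frac{\|\Pi_j\|}{\operatorname{dist}(j,I)^2}\quad\text{satisfies}\quad EV^{2/3}\le C.$$

The function $A$ is periodic, and by (D.1) it is bounded as $\operatorname{Im}t\to\pm\infty$. Hence
$$A(t)=\mathrm{const}+\sum_{j\in J}\Pi_j\frac\pi n\cot\frac{\pi(t-j)}n.$$
Taking differences gives $\|A(t)-A(t_0)\|\le CV$ on $\Omega$. Likewise $\|A_j-A(t_0)\|\le CV$ for $j=h+1,\dots,h+s+2$, where $A_j$ is the constant term of the Laurent series of $A$ at $j$.

It remains to bound $A(t_0)$. Take $f\in\mathcal M_{sm}(J)$ with $f(j)=v_j$. The constant term of $f'=Af$ at $j$ gives
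$$A_jv_j=f'(j)-\Pi_jf'(j)\in\mathbb Rv_j.$$
Thus $\operatorname{dist}(A(t_0)v_j,\mathbb Rv_j)\le CV|v_j|$ at these $s+2$ nodes. Also $\operatorname{tr}A(t_0)=0$, by (D.1) and the symmetry of $J$ about $t_0$.

A matrix with $s+2$ eigenvectors in general position is scalar. Hence $Q\mapsto\sum_{j=h+1}^{h+s+2}\operatorname{dist}(Qv_j,\mathbb Rv_j)$ is almost surely a norm on traceless matrices, and its law does not depend on $n$. So $A(t_0)$, and with it $\sup_\Omega\|A\|$, is bounded in probability. Gronwall's inequality finishes the proof. Q.E.D.

Call a real entire vector function $u$ *$\delta$-flat* on a disc if every $\phi$ in the span of its components is uniformly within $\delta\sup|\phi|$ of a polynomial of degree at most $s$ there. Let $B$ be a basis matrix for all $n$ nodes. Flatness is unaffected by constant invertible linear maps, so the choice of $B$ is immaterial below.

**Lemma D.2.** *There are $\delta,p_0>0$ such that, for all large $n$, the following holds with probability at least $p_0$. For every nonzero $u$ that is $\delta$-flat on $\Omega$, the first component of $Bu$ has a nonreal zero.*

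*Proof:* The holomorphic matrix functions on $\Omega$ that are real on $\mathbb R$ and satisfy the bounds of Lemma D.1 form a compact family under locally uniform convergence. Fix a member $B_*$, with first row $\beta$.

Choose a real vector $e$ with $\beta(j)\cdot e\ne0$ on $I$, and a small real vector $e'$ independent of $e$. Put
$$g_0(t)=\big((t-t_0)^2+\tfrac14\big)e+e'.$$
Then $\beta\cdot g_0$ is nonzero on $I$. By Hurwitz's theorem, it has a nonreal zero in $\Omega$. Define data on $I$ by $v_j^*=B_*(j)g_0(j)/(\beta\cdot g_0)(j)$.

Consider nonzero polynomial vectors $g$ satisfying
$$\deg g\le s(s+4),\qquad B_*(j)g(j)\in\mathbb Rv_j\quad(j\in I).\tag{D.2}$$
For $v=v^*$, the polynomial $g\wedge g_0$ has degree less than $h$ and vanishes on $I$. Thus $g$ is a polynomial multiple of $g_0$, and $\beta\cdot g$ has an isolated nonreal zero in $\Omega$. By compactness of the normalized solutions and Hurwitz's theorem, the last conclusion holds for all solutions of (D.2) whenever $v$ is near $v^*$.

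Choose such data $v^\circ$ for which the lines $B_*(j)^{-1}\mathbb Rv_j^\circ$ are generic in the sense used for (D.1). They have a polynomial basis matrix $B^\circ$ of degree at most $s(s+3)$, with nonzero determinant.

We claim that the conclusion of the lemma holds whenever $n$ is large, $\delta$ is small, $B_{\rm out}$ is near $B_*$, and the data on $I$ are near $v^\circ$. Otherwise take a sequence of counterexamples approaching these limits.

For fixed $k$, the basis $\cos^{k-l}(\pi t/n)\,(\frac n\pi\sin(\pi t/n))^l$ of $\mathcal T_k$ tends to the monomials. The limiting constraints have full rank, so the lines $B_{\rm out}(j)^{-1}\mathbb Rv_j$, $j\in I$, have basis matrices $B_{\rm in}\to B^\circ$. The product $B_{\rm out}B_{\rm in}$ has the required degree and satisfies all the node conditions, so we may take it as $B$.

Normalize $\sup_\Omega|u|=1$. Along a subsequence, $u$ tends to a nonzero polynomial vector $u^\circ$ of degree at most $s$. Then $g=B^\circ u^\circ$ is nonzero and satisfies (D.2) for $v^\circ$. The first component of $Bu$ tends to $\beta\cdot g$, so it eventually has a nonreal zero. This proves the claim.

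Finitely many of these neighborhoods of matrices cover the compact family. The data on $I$ are independent of $B_{\rm out}$, and lie in each of the corresponding open sets with positive probability. Lemma D.1 completes the proof. Q.E.D.

**Lemma D.3.** *If $u\in\mathcal T_d^{s+1}$, then $u$ is $\delta$-flat on $l+\Omega$ for all but $C_\delta d$ integers $l$ modulo $n$.*

*Proof:* Take a basis of the span of the components, and let $W_j\in\mathcal T_{jd}$ be the Wronskian of its first $j$ elements, with $W_0=1$. By Frobenius' factorization, the span is annihilated by
$$(\partial-\psi_m)\cdots(\partial-\psi_1),\qquad\psi_j=\frac{W_j'}{W_j}-\frac{W_{j-1}'}{W_{j-1}},\qquad m\le s+1.$$
Write this equation as $y_j'=\psi_jy_j+y_{j+1}$, with $y_{m+1}=0$. When all $\psi_j$ vanish, $y_1$ is a polynomial of degree at most $s$ whose supremum on the disc is comparable to the initial data. By Gronwall's inequality, $u$ is $\delta$-flat wherever all $|\psi_j|$ are sufficiently small.

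It is therefore enough to show that a nonzero $W\in\mathcal T_k$ satisfies $|W'/W|\le\epsilon$ on all but $C_\epsilon k$ of the discs. We have
$$\frac{W'}W=\sum_\zeta\frac\pi n\cot\frac{\pi(t-\zeta)}n,\qquad\Big|\Big(\frac{W'}W\Big)'\Big|\le C\sum_\zeta\operatorname{dist}(t-\zeta,n\mathbb Z)^{-2},$$
with sums over at most $k$ zeros.

On $\mathbb R$, the first sum is $\pi$ times the periodic Hilbert transform of a positive measure of mass at most $k$. By Kolmogorov's weak-type inequality, its modulus exceeds $\epsilon/2$ on a subset of $[0,n]$ of length at most $Ck/\epsilon$.

Discard the at most $Ck$ discs within distance one of a zero. On the remaining discs, the suprema of $|(W'/W)'|$ sum to at most $Ck$. So all but $C_\epsilon k$ discs contain a point with $|W'/W|\le\epsilon/2$ and have $|(W'/W)'|\le\epsilon/(2h)$ throughout. Q.E.D.

*Proof of the lower bound in Theorem 1:* By (9) and (D.1), an optimal fit gives $(b,p)=Bu$, where $u\in\mathcal T_d^{s+1}$ is nonzero and
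$$d=\kappa-\frac{sn}{s+1}\ge0.$$
All zeros of $b$ are real. So $u$ fails to be $\delta$-flat on $l+\Omega$ whenever the event of Lemma D.2 holds for the data shifted by $l$. The expected number of such $l$ is at least $p_0n$. Lemma D.3 gives $C_\delta\,Ed\ge p_0n$, and hence
$$\gamma_s\ge\frac s{s+1}+\frac{p_0}{C_\delta}.$$
Q.E.D.

## Appendix E: Proof of the Corollary

Fix $0<\epsilon<1/10$, and take $\eta<1$ from Lemma A.1. By the assumptions on $w$, there are deterministic blocks in $[2^m,2^{m+1}]$, of length $\ell$ comparable to $2^m$, on which $1-\eta/4\le w/w_m\le1$. Here $w_m$ is the value of $w$ at the start of the block.

On such a block put $a_j=(-1)^j\sqrt2\,\zeta_j\in\mathbb R^2$, and use (6) with $n=\ell$ and $N=\lfloor(1-2\epsilon)\ell\rfloor$. By Theorem 1, (8), Lemma A.1 and the Borel–Cantelli lemma, almost surely, for all large $m$,
$$\kappa_\eta(X_a)\ge(\gamma_2-2\epsilon)N,\qquad\|a\|\le2\sqrt N.\tag{E.1}$$

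Fix such an outcome and a set $\Lambda$ as in the Corollary, of density less than one. Let $V\not\equiv0$ vanish on $\Lambda$ and be the Fourier transform of an $L^2$ function supported in an interval of length less than $2\pi$. After a translation, the convex hull of the support is $[-\pi d,\pi d]$, with $d<1$. We must show that $d\ge\gamma_2$.

We pass to meromorphic interpolation as in [7]. Since $f$ lies in the closed span,
$$\sum_j\hat f(j)V(j)e^{i\omega j}=0\qquad(|\omega|\le\pi(1-d)).$$
Hence $(-1)^j\hat f(j)V(j)=U(j)$, where $U$ is the Fourier transform of a function in $L^2[-\pi d,\pi d]$. Put $R=U/V$.

If $V/(t-z)$ is entire and still vanishes on $\Lambda$, it gives the same $R$, by Carlson's uniqueness theorem. Thus at any given point we may assume that $V$ has a simple zero if the point is in $\Lambda$, and no zero otherwise. It follows that the poles of $R$ are simple and lie in $\Lambda\setminus\mathbb Z$, and that $R(j)=(-1)^j\hat f(j)$ for $j\notin\Lambda$.

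The function $V$ is of Cartwright class, and so has two properties [11, Ch. V]. First, $\log|V(z)|=\pi d|\operatorname{Im}z|+o(|z|)$ outside a family of discs whose radii, for centers in $|z|<T$, sum to $o(T)$. Second, the number of its zeros of modulus less than $T$ in a small sector about the positive axis is $dT+o(T)$.

Hence our block contains at most $d\ell+o(\ell)$ points of $\Lambda$. Also $|R|\le e^{o(\ell)}$ on some rectangle of the shape required by Lemma C.1, with $K=1$ and $\tau=1-2\epsilon$. The factor $1/w_m$ grows only polynomially in $\ell$. We may therefore apply that lemma to the real and imaginary parts of $\sqrt2R/w_m$.

It shows that the data $a_j'=a_jw(j)/w_m$ are $(\tau,(d+8\epsilon)\ell)$-compressible. Since $\|a-a'\|\le\eta\sqrt N/2$, we get $\kappa_\eta(X_a)\le(d+8\epsilon)\ell$ for large $m$. With (E.1),
$$d+8\epsilon\ge(\gamma_2-2\epsilon)(1-2\epsilon).$$
Let $\epsilon\to0$ along a sequence. Q.E.D.
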